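# WHY ARE LARGE COVERAGE SHORTFALLS RARE? DIAGNOSTIC ACQUISITION BY LINEAR REWEIGHTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adaptive evaluation procedure is useful only if it finds enough queries that separate the competing agents. The main theorem for Diagnostic Agent Selection via Exploration (DASE) bounds the number of such queries from below. Its proof rests on Hoeffding's lemma, an analytic estimate for exponential moments. We prove the same theorem, with the same constant, without that lemma or any exponential moment. The argument reweights the probability measure by a linear function of the coverage shortfall. This makes a large shortfall more likely while barely changing the conditional probabilities, which gives a recursion for the worst-case tail probability. The proof uses no derivatives, Taylor expansion, convexity, or optimization. The exponential function first appears in its last step, as the compound-interest limit.

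## 1 INTRODUCTION

Two artificial intelligence (AI) agents may behave alike on almost every query. DASE (Anonymous, 2027) searches for the rare *diagnostic queries* on which they differ, proposing new candidates in light of earlier results. The main theorem of that work, its Theorem 1, compares the number of diagnostic queries selected with the cumulative conditional probability that one was available. Because the search is adaptive, both quantities are random.

The standard approach is the exponential-moment proof of the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967). It bounds a moment generating function in each round, multiplies the bounds, applies Markov's inequality, and optimizes a parameter. Anonymous (2027) follows this route. Most of the work lies in the first step, which is cited there as Hoeffding's lemma.

Several alternatives are known. Game-theoretic and trajectory-based treatments retain Hoeffding's estimate (Vovk, 2007; Balsubramani, 2026). Information-theoretic and combinatorial arguments pass through relative entropy and need Pinsker's inequality to reach a quadratic exponent (Marton, 1986; Impagliazzo & Kabanets, 2010; see Mulzer, 2018). Stability and blocking arguments avoid moment generating functions but lose a constant factor in the exponent (Steinke & Ullman, 2017; Kuszmaul, 2025), so they do not give the theorem at full strength. The closest work is that of Arratia & Baxendale (2015), building on Ghosh & Goldstein (2011). They derive and iterate a tail recursion for any variable that admits a bounded coupling with its size-biased version. We take from them the idea of iterating a size-bias recursion.

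In this note, we obtain such a recursion for adaptive rounds, with the exact constant and without a coupling. The key step is to bound the tail under *all* probability measures at once. A reweighted evaluation process is just another adaptive process, so the same worst-case bound applies to it.

The contribution is a self-contained proof consisting of one conditional-mean calculation and one product. The concentration inequality itself is classical, but we know of no earlier derivation of it by this argument.

## 2 PROBLEM SETUP

### 2.1 Setting

We use the notation of Anonymous (2027). Agent $k$ has expected outcome $\mu_k(x)$ on query $x$. The *diagnostic region* of a pair $(i,j)$ at level $u>0$ is
$$\mathcal X_{ij}(u):=\{x:|\mu_i(x)-\mu_j(x)|\ge u\}.$$
Each pair has fixed thresholds $0<u_{ij}\le\gamma_{ij}$. Evaluation runs for $B\ge1$ active rounds along a filtration $\{\mathcal F_t\}_{t=0}^B$, under a probability measure $\mathbb P$. Round $t$ targets a pair $(I_t,J_t)$, forms a candidate set $\mathcal C_t$, and selects a query $x_t$.

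### 2.2 Diagnostic counts

Two indicators record whether a diagnostic query was available (a *hit*) and whether one was selected:
$$H_t:=\mathbf 1\{\mathcal C_t\cap\mathcal X_{I_tJ_t}(\gamma_{I_tJ_t})\ne\varnothing\},\qquad Z_t:=\mathbf 1\{x_t\in\mathcal X_{I_tJ_t}(u_{I_tJ_t})\}.$$
The *cumulative coverage*, the number of *missed opportunities*, and the *diagnostic count* are
$$Q_B:=\sum_{t=1}^B\mathbb E[H_t\mid\mathcal F_{t-1}],\qquad L_B:=\sum_{t=1}^BH_t(1-Z_t),\qquad N_{\rm diag}(B):=\sum_{t=1}^BZ_t.$$

## 3 THEORETICAL ANALYSIS

We state the acquisition bound and then the recursion behind it. Appendix A proves both in full.

### 3.1 The acquisition bound

**Theorem 1** (Diagnostic acquisition; Anonymous, 2027, Theorem 1)**.** *Let the pair $(I_t,J_t)$ be $\mathcal F_{t-1}$-measurable, and let $\mathcal C_t$ and $x_t$ be $\mathcal F_t$-measurable, for $t=1,\dots,B$. Then every $\delta\in(0,1)$ satisfies*
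$$\mathbb P\left(N_{\rm diag}(B)\ge Q_B-L_B-\sqrt{\frac B2\log\frac1\delta}\right)\ge1-\delta.$$

The hypotheses serve only to make $H_t$ and $Z_t$ measurable with respect to $\mathcal F_t$. The filtration, the generator, and the dependence between rounds are otherwise arbitrary.

### 3.2 Linear reweighting

Hold the filtration and the indicators $H_t$ fixed, and let the measure vary. For a probability measure $P$ on $\mathcal F_B$, choose versions of $q_t^P:=\mathbb E_P[H_t\mid\mathcal F_{t-1}]$ with values in $[0,1]$. Define the *shortfall* and its *worst-case tail* by
$$S_t^P:=\sum_{s=1}^t(q_s^P-H_s),\qquad \tau(x):=\sup_P P(S_B^P\ge x).$$
The function $\tau$ takes values in $[0,1]$ and does not depend on the versions chosen.

**Lemma 2** (Tail recursion)**.** *Let $0<\varepsilon<1/B$ and $h:=\dfrac{\varepsilon B}{4(1-\varepsilon B)}$. For every $x\ge0$,*
$$\tau(x-h)\ge(1+\varepsilon x)\,\tau(x).$$

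The lemma comes from reweighting $P$ by $1+\varepsilon S_B^P$. Outcomes with shortfall at least $x$ gain a factor of at least $1+\varepsilon x$ in probability. Meanwhile, each hit probability $q$ drops by about $\varepsilon q(1-q)\le\varepsilon/4$, so the shortfall under the new measure is at most $h$ smaller.

This also explains the constant in Theorem 1. Lowering the threshold from $a$ to $0$ takes about $4a/(\varepsilon B)$ steps, and the average step gains a factor of about $1+\varepsilon a/2$. These gains compound to $e^{2a^2/B}$. Since a probability cannot exceed one, the starting probability is at most $e^{-2a^2/B}$.

## 4 COMPARISON WITH EARLIER PROOFS

**Baseline.** The simplest complete earlier proof we know specializes Hoeffding's argument to indicators. It differentiates $\lambda q+\log(1-q+qe^{-\lambda})$ twice in $\lambda$ and recognizes the result as $r(1-r)$ for an exponentially tilted probability $r$. Taylor's theorem then bounds the function by $\lambda^2/8$. Table 1 sets that proof beside ours. Both use the same pathwise counting inequality.

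Table 1: Ingredients of two complete proofs of Theorem 1.

| | Exponential moments | Linear reweighting |
|---|---|---|
| Weight | $e^{\lambda S_t}$ | $1+\varepsilon S_t$ |
| Calculation in one round | Two derivatives and Taylor's theorem | The identity $H_t^2=H_t$ |
| Source of the constant | $r(1-r)\le1/4$ | $q(1-q)\le1/4$ |
| Iteration | Exponential moments, over rounds | Tail probabilities, over thresholds |
| Last step | Markov's inequality, minimized over $\lambda$ | $(1+c/n)^n\to e^c$ |

**What is simplified.** Both proofs are short, and the saving lies in the tools required. Hoeffding's lemma is neither cited nor reproved, and every estimate before the final limit is elementary algebra. In exchange, we take a supremum over measures. The argument is also not a rearrangement of the exponential-moment calculation: Appendix B shows that Lemma 2 yields a bound that Markov's inequality for $e^{\lambda S_B}$ cannot give.

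**Borrowed ideas.** The formula for a conditional mean under reweighting is Bayes' rule, or the discrete Girsanov formula; we verify it directly. The observation that a variance bound survives a change of measure underlies a standard proof of Hoeffding's lemma (Boucheron et al., 2013, Lemma 2.2). Repeated small linear tilts also appear in localization schemes (Chen & Eldan, 2022). The reduction from diagnostic counts to hits is that of Anonymous (2027).

## 5 CONCLUSION

We proved the diagnostic-acquisition theorem from the fact that a small linear reweighting moves each conditional hit probability by a small multiple of its variance. The hypotheses and constant are unchanged, so every application of the theorem in Anonymous (2027) carries over.

## AI USE STATEMENT

An AI system developed the argument and wrote this note. The proofs have not been checked by a proof assistant.

## A PROOFS FOR THE ACQUISITION BOUND

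*Proof of Lemma 2.* Fix $P$ and omit it from the notation. The process $W_t:=1+\varepsilon S_t$ is a martingale with $W_0=1$ and $W_t\ge1-\varepsilon B>0$. Hence $dP':=W_B\,dP$ is a probability measure, and $\mathbb E'[Y]=\mathbb E[W_tY]$ for every bounded $\mathcal F_t$-measurable $Y$. Since $W_t=W_{t-1}+\varepsilon(q_t-H_t)$ and $H_t^2=H_t$,
$$\mathbb E[W_tH_t\mid\mathcal F_{t-1}]=W_{t-1}q_t',\qquad\text{where}\quad q_t':=q_t-\frac{\varepsilon q_t(1-q_t)}{W_{t-1}}.\tag{1}$$
Integrating equation 1 over any $A\in\mathcal F_{t-1}$ gives $\mathbb E'[H_t\mathbf 1_A]=\mathbb E'[q_t'\mathbf 1_A]$. Thus $q_t'$ is the conditional hit probability under $P'$.

Because $q_t(1-q_t)\le1/4$, we have $q_t'\ge q_t-h/B$, and so $S_B^{P'}\ge S_B-h$ almost surely. Therefore
$$\tau(x-h)\ge P'(S_B\ge x)=\mathbb E\big[(1+\varepsilon S_B)\mathbf 1\{S_B\ge x\}\big]\ge(1+\varepsilon x)\,P(S_B\ge x).$$
Take the supremum over $P$. □

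*Proof of Theorem 1.* Let $a:=\sqrt{(B/2)\log(1/\delta)}$. Summing $Z_t+H_t(1-Z_t)\ge H_t$ gives
$$N_{\rm diag}(B)+L_B\ge Q_B-S_B^{\mathbb P},$$
so the claimed bound fails with probability at most $\tau(a)$.

For an integer $n\ge1$, take $\varepsilon=\dfrac{4a}{B(n+4a)}<\dfrac1B$, which makes $h=a/n$. Applying Lemma 2 at $x=h,2h,\dots,nh$ gives
$$1\ \ge\ \tau(0)\ \ge\ \tau(a)\prod_{j=1}^n(1+\varepsilon jh)\ \ge\ \tau(a)\,(1+\varepsilon a)^{n/2}.$$
The last inequality holds because, for every $j$, the factors indexed by $j$ and $n+1-j$ have product at least $1+\varepsilon a$. As $n\to\infty$, we have $n\varepsilon a\to4a^2/B$, so $(1+\varepsilon a)^{n/2}\to e^{2a^2/B}=1/\delta$. Hence $\tau(a)\le\delta$. □

**Remark 1** (Bounded outcomes)**.** *If $H_t$ takes values in $[0,1]$, equation 1 holds with $q_t(1-q_t)$ replaced by $\operatorname{Var}(H_t\mid\mathcal F_{t-1})$. Since $H_t^2\le H_t$, this variance is still at most $1/4$, and the bound $\tau(a)\le e^{-2a^2/B}$ follows in the same way.*

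## B A REFINEMENT FROM THE SAME RECURSION

This appendix is not needed for Theorem 1. As in Arratia & Baxendale (2015, Remark 2.2), the recursion can be stopped early and completed with the one-sided Chebyshev inequality.

**Proposition 3** (A smaller failure probability)**.** *If $a\ge\sqrt B/2$, then $\tau(a)\le\frac{\sqrt e}{2}e^{-2a^2/B}$. In particular, for $\delta\le e^{-1/2}$ the bound in Theorem 1 fails with probability at most $0.83\,\delta$.*

*Proof of Proposition 3.* Put $b:=\sqrt B/2$. Under any $P$, the increments of $S_t$ are centered and orthogonal, with variance at most $1/4$. Hence $\mathbb E[S_B^2]\le b^2$ and
$$P(S_B\ge b)\le\frac{\mathbb E[(S_B+b)^2]}{4b^2}\le\frac12.$$
This settles the case $a=b$. For $d:=a-b>0$, take $\varepsilon=4d/(B(n+4d))$, so that $h=d/n$. Lemma 2 and the same pairing of factors give
$$\frac12\ge\tau(b)\ge\tau(a)\prod_{j=1}^n\big(1+\varepsilon(b+jh)\big)\ge\tau(a)\big(1+\varepsilon(a+b)\big)^{n/2}.$$
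The last factor tends to $e^{2(a^2-b^2)/B}=e^{2a^2/B-1/2}$. □

For comparison, take independent fair hits and $a=c\sqrt B$ with $c\ge1/2$ fixed. The optimized exponential-moment bound $\inf_{\lambda>0}e^{-\lambda a}\cosh^B(\lambda/2)$ tends to $e^{-2c^2}$ as $B\to\infty$, so it cannot supply the factor $\sqrt e/2$. For large $a/\sqrt B$, stronger bounds than Proposition 3 are known by more involved methods (Pinelis, 2006).
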